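# Dimension Leverage beyond the Mean-Square Norm: Exact Exponents for Ridge Sketching with Common Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching schemes for ReLU nets handle several inputs by dimension leverage: one univariate spline space, with $n$ equal cells and degree below $J$, is copied along many directions. In $L^2$ on the $d$-dimensional ball, this gives the Sobolev rate $n^{-s}$ for all $s\le J+(d-1)/2$. We ask what the same $n$ cells resolve in $L^p$ when the number of directions is unlimited. For this range of $s$, we determine the exact exponent of the best linear scheme for all $1\le p\le\infty$, $d\ge2$ and $J\ge1$. It is smaller than $s$ for every $p\neq2$. It equals $s\frac{2J+d}{2J+2d}$ in $L^1$ and $\min\{J,\ s\max(\frac{2J}{2J+d},\frac{2J+d}{2J+3d})\}$ in the uniform norm. It changes form at $p=2+4/d$, the endpoint of the bilinear Fourier restriction theorem. For ReLU$^{J-1}$ nets of unlimited width with unit weights and biases on the grid, the same exponent governs best approximation up to that endpoint, and the rate $n^{-s}$ fails for every $p\ne2$. Thus Petrushev's lifting theorem has no analogue in any other $L^p$.

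## I. Introduction

Fixing the hidden layers of a network turns training into linear least squares. The component-based sketching of Wang, Lin, Meng and Cao [1], like its shallow predecessor [2], chooses these layers in two stages. It first builds univariate nets that imitate piecewise polynomials of degree below $J$ on $n$ equal cells. It then composes them with $N\sim n^{d-1}$ projections $x\mapsto\xi_\ell\cdot x$.

The second stage is called *dimension leverage*. It rests on a theorem of DeVore, Oskolkov and Petrushev [3] for $d=2$ and of Petrushev [4] in general: a univariate space of $L^2$ approximation order $r$ lifts to a space of order $r+(d-1)/2$ on the ball.

The mean-square theory has since been extended to scattered parameters [5], and saturation bounds have been proved for separated parameters [6], [7]. Outside $L^2$, Mao, Siegel and Xu [8] showed that $n^d$ freely chosen ReLU$^{J-1}$ neurons give the rate $n^{-s}$ in $L^p$ for all $p\ge2$ and $s\le J+(d-1)/2$. He and Tian [9] found the sharp Sobolev embeddings for ridge integrals with $L^p$ densities and deduced upper rates for sampled neurons. These $L^p$ results allow arbitrary biases.

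### A. Directions against knots

In a leveraged sketch, *all directions share the same $n$ cells*. The resulting cone-type partition is proposed in [1] as a substitute for the partition into $n^d$ cubes. Piecewise polynomials on cubes give the rate $n^{-s}$, for $s\le J$, in every $L^p$. This raises the following question.

> If directions cost nothing, what do $n$ common cells resolve in $L^p$?

With all directions allowed, the space is infinite-dimensional and its parameters are not separated. Hence neither dimension counting nor the methods of [6], [7] give a lower bound. To our knowledge, the question has not been considered before.

### B. Motivations and road-map

Three observations guide the analysis.

- **Approximation versus aliasing.** A spline that imitates $e^{i\rho t}$ also contains the frequencies $\rho+2\pi kn$. With common knots, these aliases lie in thin concentric shells, and averaging over directions does not remove them. Stefanov [10] described the related aliasing in tomography as a Fourier integral operator.
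- **Energy versus concentration.** The leverage gain $(d-1)/2$ is the Jacobian of a radial shift of frequencies. The shift also rearranges the function in space, which $L^2$ does not detect.
- **Spreading versus focusing.** For $p<2$, the worst target is a bump whose alias spreads over a sphere. For $p>2$, it is a spread-out wave whose alias concentrates on a tube or near a point.

The proof has three steps.

**Step 1. Estimating the shift.** We obtain $L^p$ bounds for the radial frequency shift from Tao's bilinear theorem [11].

**Step 2. Constructing a scheme.** We combine exponential splines with a correction that removes focusing near the origin.

**Step 3. Excluding better schemes.** We prove an aliasing identity for the whole leveraged space and test it by duality.

### C. Main contributions

- **Linear sketching.** We find the exact exponent for all $p$, $d$ and $J$ (Theorem 1). The lower bound restricts neither the directions nor the outer weights.
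- **Best approximation.** We find the exact exponent for $p\le2$, and for $p\le2+4/d$ when the knots are simple. We disprove the $L^p$ analogue of Petrushev's theorem for every $p\neq2$ (Theorem 2).
- **Learning.** With the tuning of [1], the sketching estimator is suboptimal in the uniform norm by a power of the sample size. Its approximation exponent improves on domains that avoid the origin (Theorem 3).

Section II defines the spaces and Section III presents the scheme. Section IV states the results, and Section V proves them.

## II. Construction of the Leveraged Spaces

### A. Ridge splines with common knots

Let $d\ge2$ and $J\ge1$. Write $B_R$ for the ball of radius $R$ about the origin, $\mathbb B=B_{1/2}$, and $\mathbb S$ for the unit sphere. Put $t_k=-1/2+k/n$.

For $1\le\kappa\le J$, let $\mathcal S_n^\kappa$ be the splines of degree below $J$ with knots $t_k$ of multiplicity $\kappa$. They belong to $C^{J-1-\kappa}$, with no continuity required when $\kappa=J$. Define

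$$
\mathcal H_n^\kappa(\Xi)=\Big\{\sum_{\xi\in\Xi}g_\xi(\xi\cdot x):g_\xi\in\mathcal S_n^\kappa\Big\},\qquad
\mathcal H_n^\kappa=\bigcup_{\Xi\subset\mathbb S\text{ finite}}\mathcal H_n^\kappa(\Xi).
$$

For $\kappa=J$, the space $\mathcal H_n^J(\Xi)$ is spanned by $\mathbf 1_{[t_{k-1},t_k]}(\xi\cdot x)(\xi\cdot x)^j$, $j<J$. This is the sketching space of [1] with exact locality and product components. Remark 1 treats inexact components.

For $\kappa=1$, the space $\mathcal H_n^1$ consists of the ReLU$^{J-1}$ nets of arbitrary width with unit weights and biases on the grid, plus polynomials of degree below $J$.

### B. Errors and exponents

Let $W^s_p$ be the Sobolev–Slobodeckij space on $\mathbb B$, which is a Hölder space for $p=\infty$. We use only the embeddings $B^s_{p,1}\subset W^s_p\subset B^s_{p,\infty}$ and the existence of a bounded linear extension [17].

**Definition 1.** A *linear scheme* is a bounded linear map $\mathcal A:W^s_p\to\mathcal H_n^\kappa(\Xi)$ for some finite $\Xi$. Set

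$$
E_n^{\rm lin}=\inf_{\mathcal A}\sup_{\|f\|_{W^s_p}\le1}\|f-\mathcal Af\|_{L^p(\mathbb B)},\qquad
E_n=\sup_{\|f\|_{W^s_p}\le1}\inf_{v\in\mathcal H_n^\kappa}\|f-v\|_{L^p(\mathbb B)}.
$$

Clearly $E_n\le E_n^{\rm lin}$. Throughout,

$$
s_*=J+\frac{d-1}2,\qquad \beta=\Big|\frac12-\frac1p\Big|,\qquad p_0=2+\frac4d,\qquad \delta=\frac d2-\frac{d+2}p .
$$

Define

$$
\theta=\begin{cases}
\dfrac{d\beta}{s_*+\beta},&1\le p\le2,\\[3mm]
\dfrac{d\beta}{s_*-(d-2)\beta/2},&2\le p\le p_0,\\[3mm]
\min\Big\{\dfrac{d\beta}{J+d/p},\ \dfrac{d\beta+\delta}{J+d/p+\delta}\Big\},&p_0\le p\le\infty,
\end{cases}
\qquad
\gamma=\min\Big\{\frac s{1+\theta},\ J+\frac dp\Big\}. \tag{1}
$$

For $p\ge2$ we have $s_*-(d-2)\beta/2=J+d/p+\delta/2$ and $d\beta-\delta=2/p$. It follows that $0\le\theta<2$, with $\theta=0$ only at $p=2$. For $p\ge p_0$, the number $\theta$ solves

$$
\theta\,(J+d/p)=d\beta-\delta\max\{0,\theta-1\}. \tag{2}
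$$

## III. A Sketching Scheme with the Optimal Exponent

### A. The univariate component

We use Schoenberg's exponential spline [14], normalized as

$$
S_\rho(t)=e^{i\rho t}+\sum_{k\ne0}(-1)^{kn}\Big(\frac{\rho}{\rho+2\pi kn}\Big)^Je^{i(\rho+2\pi kn)t}, \tag{3}
$$

with symmetric summation.

**Proposition 1.** *For $0\le\rho\le\pi n$, we have $S_\rho\in\mathcal S_n^1$. For fixed $t$, the function $S_\rho(t)$ is holomorphic in $|\rho|\le\pi n$, and*

$$
|S_\rho(t)-e^{i\rho t}|\le C(|\rho|/n)^Je^{|\rho t|}. \tag{4}
$$

Indeed, $S_\rho^{(J)}=(i\rho)^Je^{i\rho t}\sum_{k\in\mathbb Z}e^{2\pi ikn(t+1/2)}$ is a sum of point masses at the knots. For $J\ge2$, the series in (3) converges absolutely. For $J=1$, write $(z+2\pi k)^{-1}=(2\pi k)^{-1}+O(k^{-2})$ and use the bounded convergence of the sawtooth series.

### B. The scheme

For $f$ with Fourier support in $B_{\pi n}$, put

$$
P_nf(x)=(2\pi)^{-d}\int_{\mathbb S}\int_0^\infty\hat f(\rho\xi)\,S_\rho(\xi\cdot x)\,\rho^{d-1}\,d\rho\,d\xi. \tag{5}
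$$

**Algorithm 1.** The parameters are a small $\varepsilon>0$ and a large integer $M$.

1. Extend $f$ linearly to a function supported in $B_1$. Take a smooth radial dyadic decomposition $f=\sum_{\lambda=1,2,4,\dots}f_\lambda$. Here $\hat f_1$ is supported in $B_2$, and the other $\hat f_\lambda$ in $\lambda/2\le|\eta|\le2\lambda$.
2. Discard the terms with $\lambda>\Lambda:=n^{(1-\varepsilon)/(1+\theta)}$.
3. If $p>p_0$ and $2\le\lambda\le\Lambda$, put $Z=n^{1-\varepsilon}\lambda^{-1-\theta}\ge1$ and replace $f_\lambda$ by
$$
f_\lambda^\sharp(x)=f_\lambda(x)-\sum_{j=1}^Mc_jf_\lambda(jZx),\qquad\text{where }\sum_{j=1}^Mc_j(jZ)^l=1\ \text{ for }J\le l<J+M. \tag{6}
$$
4. Apply $P_n$ to the sum, and replace the integral over $\mathbb S$ by a fine Riemann sum.

The Vandermonde system in (6) gives $c_j=O(Z^{-J})$. Step 3 makes every ridge profile almost a polynomial of degree below $J$ near $t=0$. The knots there then produce almost no aliases.

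## IV. Theoretical Behaviors

All asymptotics are as $n\to\infty$ with $d,J,s,p$ fixed.

### A. Expressivity of the leveraged space

**Theorem 1.** *Let $1\le p\le\infty$, $1\le\kappa\le J$ and $0<s\le s_*$. Then*

$$
E_n^{\rm lin}=n^{-\gamma+o(1)}.
$$

*For $p>p_0$, this holds for all $s>0$.*

At $p=2$ we recover the known exponent $s$. For every other $p$, the $n$ common cells resolve frequencies only up to $n^{1/(1+\theta)}$. The loss occurs however small $s$ is and however large $J$ is.

| $d$ | $p=1$ | $p=2$ | $p=p_0$ | $p=\infty$ |
|---|---|---|---|---|
| 2 | 3/4 | 1 | 5/6 | 2/3 |
| 3 | 7/10 | 1 | 29/35 | 4/7 |
| 4 | 2/3 | 1 | 5/6 | 1/2 |
| 10 | 7/12 | 1 | 37/42 | 7/17 |

*Table I. The factor $1/(1+\theta)$ for piecewise linear components ($J=2$).*

The next theorem allows the outer weights to depend on $f$ in an arbitrary way.

**Theorem 2.** *Let $0<s\le s_*$.*

*(a) If $p\le2$, or if $p\le p_0$ and $\kappa=1$, then $E_n=n^{-\gamma+o(1)}$.*

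*(b) If $\kappa=1$ and $2<p\le\infty$, then*

$$
E_n\ge n^{-s/(1+\theta')-o(1)},\qquad \theta'=\frac{d\beta}{s_*-(d-2)\beta/2}.
$$

*In particular, $E_n\ge n^{-s(4J+d)/(4J+3d)-o(1)}$ in the uniform norm.*

The space $\mathcal S_n^1$ has approximation order $J$ in every $L^p$. By Theorem 2, for $p\ne2$ its lift attains the rate $n^{-s}$ for no $s\in(0,s_*]$. For $p>2$, comparison with [8] shows that $n^d$ neurons with free biases outperform any number of neurons with biases on the grid.

We do not determine the exponent of $E_n$ for $p>p_0$, or for $p>2$ when $\kappa\ge2$. Theorem 1 covers these cases for linear schemes.

### B. Uniform error of the sketching estimator

Let $\pi_{M_0}$ denote truncation to $[-M_0,M_0]$.

**Theorem 3.** *Let $p=\infty$ and $s>0$.*

*(a) Fix any design $x_1,\dots,x_{|D|}\in\mathbb B$, and observe $f(x_i)$ with symmetrically distributed additive noise. Let $f_D^*\in\mathcal H_n^J(\Xi)$ depend linearly on the observations, as minimum-norm least squares does. Let $M_0\ge2$. Then some $f$ with $\|f\|_{W^s_\infty}\le1$ satisfies*

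$$
\mathbf P\big\{\|\pi_{M_0}f_D^*-f\|_\infty\ge n^{-\gamma-o(1)}\big\}\ge\tfrac12 .
$$

*The $o(1)$ is independent of the design, the noise and $\Xi$.*

*(b) If $J\ge d/2$, the exponent $\gamma$ is attained with any set $\Xi$ of covering radius $O(1/n)$.*

*(c) For fixed $c>0$, some linear scheme has uniform error at most $n^{-\min\{J,\ s(2J+d)/(2J+2d)\}+o(1)}$ on $\{x\in\mathbb B:|x|\ge c\}$.*

Part (b) applies to the $N\sim n^{d-1}$ minimal $\mu$-energy points of [1] with $\mu>d-1$, by [20]. The tuning in [1] is $n\sim|D|^{1/(2s+d)}$. Part (a) then gives a uniform error of at least $|D|^{-\gamma/(2s+d)-o(1)}$, whereas the minimax rate is $(\log|D|/|D|)^{s/(2s+d)}$ [21]. Part (c) shows that some of the approximation loss comes from centering the inputs at the origin.

**Remark 1.** There is $C=C(d,J,s)$ such that the lower bounds of Theorems 1 and 2 persist when the outputs are only within $n^{-C}\|f\|_{W^s_p}$ of $\mathcal H_n^\kappa$ in $L^1$. They therefore apply to the actual deep nets of [1], provided the sum of the absolute outer weights is polynomial in $n$ and the component tolerances $\tau$ and $2^{-m}$ are sufficiently small powers of $n$.

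## V. Proofs

We work with complex functions, which changes the errors by at most a constant factor. The large parameter is $n$ in Sections V-B and V-E, and $|\omega|$ elsewhere. A quantity is *negligible* if it decays faster than every power of that parameter. We write $A\lessapprox B$ if $A\lesssim B$ up to an arbitrarily small power of it. We put $X=|\omega|^\epsilon$ with $\epsilon>0$ arbitrarily small, and use $M$ for arbitrarily large integers.

We use two standard facts [16, Ch. VIII].

- The Fourier transform of surface measure on $\mathbb S^{l}$ is $O((1+|z|)^{-l/2})$.
- *Non-stationary phase.* Suppose that an amplitude on $\mathbb S$ has $j$-th derivatives $O(\mu^j)$. Suppose that on its support $|\nabla^j\varphi|\lesssim\mu^{j-1}|\nabla\varphi|$ and $|\nabla\varphi|\gtrsim X\mu$. Then its integral against $e^{i\varphi}$ is negligible.

### A. The radial frequency shift

The following is Tao's bilinear theorem for elliptic surfaces [11], after the parabolic rescaling in [12, proof of Proposition 2.6]. The case $d=2$ is classical [12, Section 2].

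**Lemma 1.** *Let $p>p_0$ and $Q\ge1$. Let $g_1,g_2\in L^2(\mathbb S)$ have supports at distance at least $\alpha$, both contained in one cap of radius $\min\{Q\alpha,c_d\}$, where $c_d>0$ is small. Then*

$$
\big\|\widehat{g_1d\xi}\ \widehat{g_2d\xi}\big\|_{L^{p/2}(\mathbb R^d)}\le C_{p,Q,d}\,\alpha^{d-1-2(d+1)/p}\|g_1\|_2\|g_2\|_2 .
$$

Let $\lambda\ge1$ and $\omega\in\mathbb R$, with $\nu:=|\omega|/\lambda\ge4$. Let $a$ range over a bounded set of smooth functions supported in $[1/2,2]$. Define

$$
Tf(x)=(2\pi)^{-d}\int_{\mathbb S}\int a(\rho/\lambda)\hat f(\rho\xi)\,e^{i(\rho+\omega)\xi\cdot x}\rho^{d-1}d\rho\,d\xi .
$$

**Lemma 2.** *Let $f$ be supported in $B_2$, with $\|f\|_p\le1$. Then*

$$
\|Tf\|_p\lessapprox\nu^{-(d-1)/2}\big(\lambda^{d-1}+\lambda^d/\nu\big)^\beta\qquad(1\le p\le2), \tag{7}
$$

$$
\|Tf\|_p\lessapprox\nu^{-(d-1)/2}\big(\lambda^d\nu^{(d-2)/2}\big)^\beta\qquad(2\le p\le p_0). \tag{8}
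$$

*For $1/\lambda\le\alpha\le1$ and $\Omega_\alpha=\{x:\min(1,(\nu|x|)^{-1})\le\alpha\}$,*

$$
\|Tf\|_{L^p(\Omega_\alpha)}\lessapprox\nu^{-d/p}\lambda^{d\beta}\alpha^\delta\qquad(p_0\le p\le\infty). \tag{9}
$$

**Proof.** The right sides of (8) and (9) agree at $p_0$. By the Riesz–Thorin theorem, it suffices to treat $p=2,1,\infty,p_0$.

*The case $p=2$.* We have

$$
\widehat{Tf}((\rho+\omega)\xi)=(\rho/|\rho+\omega|)^{d-1}a(\rho/\lambda)\hat f(\rho\xi).
$$

Plancherel's theorem gives $\|Tf\|_2\lesssim\nu^{-(d-1)/2}\|f\|_2$.

The kernel of $T$ is

$$
K(x,y)=\lambda^d\int_{\mathbb S}b(\lambda\xi\cdot(x-y))\,e^{i\omega\xi\cdot x}d\xi,
$$

where $b$ lies in a bounded set of Schwartz functions. Apply the Fourier formula to a point mass at $y\in B_2$. It gives $\|K(\cdot,y)\|_2\lesssim\nu^{-(d-1)/2}\lambda^{d/2}$. It also shows that the transform of $K(\cdot,y)$ has bounded derivatives of all orders, so $|K(x,y)|\lesssim|\omega|^d(1+|x|)^{-M}$. From now on we may assume $|x|\le X$.

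*The cases $p=1$ and $p=\infty$.* Put $\hat x=x/|x|$ and

$$
\alpha_x=\min\{1,\ X^2(\lambda^{-1}+(\nu|x|)^{-1})\}.
$$

By non-stationary phase with $\mu=X\lambda$, we may cut off the integral defining $K$ smoothly to the caps of radius $O(\alpha_x)$ about $\pm\hat x$. Call the resulting kernel $K'$. By the decay of $b$, it is negligible unless

$$
|\hat x\cdot(x-y)|\lesssim X\alpha_x. \tag{10}
$$

For fixed $x$, condition (10) confines $y\in B_2$ to a set of measure $\lessapprox\alpha_x$. Plancherel's theorem gives $\|K'(x,\cdot)\|_2^2\lesssim\lambda^d\alpha_x^{d-1}$. By Cauchy–Schwarz, $\int_{B_2}|K(x,y)|\,dy\lessapprox(\lambda\alpha_x)^{d/2}$. This is (9) for $p=\infty$.

For fixed $y$, condition (10) implies

$$
\big||x-y/2|^2-|y|^2/4\big|=|x\cdot(x-y)|\lessapprox\lambda^{-1}+\nu^{-1}.
$$

Since $d\ge2$, these $x\in B_X$ have measure $\lessapprox\lambda^{-1}+\nu^{-1}$. Cauchy–Schwarz and the bound on $\|K(\cdot,y)\|_2$ give (7) for $p=1$.

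*The case $p=p_0$.* It suffices to prove

$$
\|Tf\|_{L^p(B_X)}\lessapprox\nu^{-d/p}\lambda^{d\beta}\qquad(p_0<p<\infty), \tag{11}
$$

because we can then interpolate with $L^2$ and let $p\downarrow p_0$.

Fix a large integer $Q$. If $\nu$ is bounded in terms of $Q$, then (11) follows from the $L^2$ bound and Bernstein's inequality. So let $\nu$ be large compared with $Q$. For $U\subset\mathbb S$, put

$$
G(\xi,t)=\lambda^d\int b(\lambda(t-\xi\cdot y))f(y)\,dy,\qquad F_U(x)=\int_UG(\xi,\xi\cdot x)e^{i\omega\xi\cdot x}d\xi .
$$

Thus $Tf=F_{\mathbb S}$.

We use the broad–narrow decomposition of Bourgain and Guth [13]. Project the $Q$-adic partitions of the faces of a cube onto $\mathbb S$. This gives nested partitions $\mathcal U_i$ at scales $Q^{-i}$. Write $U\sim U'$ if $U,U'\in\mathcal U_i$ have the same parent and are at distance at least $Q^{-i}$. For a parent $U_0$, compare each child with the child whose contribution is largest. This gives

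$$
|F_{U_0}|\le C_d\max_{U\subset U_0}|F_U|+Q^{d-1}\max_{U\sim U'}|F_UF_{U'}|^{1/2}.
$$

Iterate from $i=1$ down to the scale $|\omega|^{-3d}$, where $|F_U|\lesssim|\omega|^{-2d}$. For large $Q$, the accumulated powers of $C_d$ are $O(X)$. It therefore suffices to show, at each scale $\alpha=Q^{-i}$ with $i\ge2$, that

$$
\sum_{U\sim U'}\|F_UF_{U'}\|_{L^{p/2}(B_X)}^{p/2}\lessapprox(\nu^{-d/p}\lambda^{d\beta})^p. \tag{12}
$$

Put $w=\max\{\alpha,1/\lambda\}$. Choose a Schwartz function $\phi$ with $\sum_j\phi(t-j)=1$ and Fourier support in $[-1,1]$. Let $G_j=G\,\phi(t/w-j)$, and define $F_{U,j}$ with $G_j$ in place of $G$. Set $m_{U,j}=\|G_j\|_{L^2(U\times\mathbb R)}$. We claim that

$$
\Big(\sum_{U\in\mathcal U_i}\sum_jm_{U,j}^q\Big)^{1/q}\lessapprox\lambda^{(d-1)/2}\alpha^{1/2-1/q}\|f\|_q\qquad(2\le q\le\infty). \tag{13}
$$

For $q=2$, this is Plancherel's theorem. For $q=\infty$, there are two cases.

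- If $\alpha\ge1/\lambda$, fix $e\in U$. Up to a negligible error, $m_{U,j}$ depends only on $f$ in the slab $|e\cdot y-j\alpha|\le X\alpha$. This slab has measure $\lessapprox\alpha$ in $B_2$, so the case $q=2$ gives the bound.
- If $\alpha<1/\lambda$, use $|G|\lesssim\lambda^{d-1}\|f\|_\infty$. Then $m_{U,j}^2\lesssim\lambda^{2d-3}\alpha^{d-1}\|f\|_\infty^2\le\lambda^{d-1}\alpha\|f\|_\infty^2$.

Interpolation proves (13).

Now let $U\sim U'$ and $e\in U$. Take $\omega>0$; the other sign follows by reflection. The Fourier support of $F_{U,j}$ lies in $\{t\xi:\xi\in U,\ |t-\omega|\le3\lambda\}$. Each such point can be written as $\omega\tilde\xi+ze$, with $\tilde\xi\in\mathbb S$, $|z|\lesssim\lambda$ and $|\tilde\xi-\xi|\lesssim Q\alpha/\nu$. The same holds for $U'$. Since $\nu$ is large, the two sets of directions $\tilde\xi$ remain $\alpha/2$-separated. Hence

$$
F_{U,j}(x)=\int e^{ize\cdot x}\,\widehat{g_zd\xi}(-\omega x)\,dz,\qquad\int\|g_z\|_2\,dz\lesssim\lambda^{1/2}m_{U,j},
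$$

and similarly for $U'$. Minkowski's inequality and Lemma 1 yield

$$
\|F_{U,j}F_{U',j'}\|_{p/2}\lesssim\lambda\,\omega^{-2d/p}\alpha^{d-1-2(d+1)/p}\,m_{U,j}\,m_{U',j'}. \tag{14}
$$

For $x\in B_X$, only the indices $j,j'$ within $X^2$ of $e\cdot x/w$ contribute non-negligibly to $F_UF_{U'}$. Each $U$ has at most $Q^{d-1}$ partners. By (13) and (14), the $p$-th root of the left side of (12) is therefore

$$
\lessapprox\lambda^{d/2}\omega^{-d/p}\alpha^{(d-1)/2-(d+1)/p+\beta}=\nu^{-d/p}\lambda^{d\beta}\alpha^\delta .
$$

Since $\delta>0$, this proves (12). ∎

We also need a cruder bound. If $0\le\rho\le2\lambda$ and $|y|\le2$, then $|(\rho+\omega)x-\rho y|\ge|\omega||x|/2-4\lambda$. Integrating over $\mathbb S$ first gives

$$
|Tf(x)|\lesssim\lambda^d(1+\nu|x|)^{-(d-1)/2}\|f\|_1 . \tag{15}
$$

This holds for any bounded $a$ supported in $[0,2]$.

### B. Upper bounds in Theorems 1 and 2

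Let $\|f\|_{W^s_p}\le1$. Step 2 of Algorithm 1 costs $O(\Lambda^{-s})$. Using (3) and (15) for $|x|\ge1/n$, and (4) otherwise, we obtain

$$
|P_nf_1-f_1|\lesssim n^{-J}(1+n|x|)^{-(d-1)/2}.
$$

The $L^p(\mathbb B)$ norm of the right side is $\lessapprox n^{-\min\{s_*,J+d/p\}}\le n^{-\gamma}$.

For $\lambda\ge2$, choose a radial $\psi_0\in C_c^\infty(B_1)$ whose moments of order at most $s$ vanish and whose Fourier transform has no zero on $1/2\le|\eta|\le2$. Put $f_\lambda^\circ=\lambda^d\psi_0(\lambda\cdot)*f$. This function is supported in $B_2$ and satisfies $\|f_\lambda^\circ\|_p\lesssim\lambda^{-s}$. Moreover, $\hat f_\lambda$ equals $\hat f_\lambda^\circ$ times a smooth radial cutoff at scale $\lambda$. Thus, for $1\le z\le n/\lambda$, formula (3) gives

$$
(P_n-I)[f_\lambda(z\,\cdot)](x)=\sum_{k\ne0}\nu_k^{-J}(T_kf_\lambda^\circ)(zx). \tag{16}
$$

Here $T_k$ is an operator as in Lemma 2, with $\omega=2\pi kn/z$ and $\nu_k=2\pi|k|n/(z\lambda)$.

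*The case $p\le p_0$.* Take $z=1$, and put $\nu=n/\lambda$ and $\Lambda_0=n^{1/(1+\theta)}$. After (7) or (8) is applied, the sum over $k$ converges.

For $p\le2$, it is $\lessapprox\lambda^{-s}$ times

$$
\nu^{-s_*}\lambda^{(d-1)\beta}+\nu^{-s_*-\beta}\lambda^{d\beta}
=\Lambda_0^{-\beta(1-\theta)}\Big(\frac\lambda{\Lambda_0}\Big)^{s_*+(d-1)\beta}+\Big(\frac\lambda{\Lambda_0}\Big)^{s_*+(d+1)\beta},
$$

and here $\theta\le1$. For $2\le p\le p_0$, it is $\lessapprox\lambda^{-s}(\lambda/\Lambda_0)^{s_*+(d+2)\beta/2}$.

In both cases it is $\lessapprox\Lambda_0^{-s}$, because $s\le s_*$ and $\lambda\le\Lambda_0$. There are $O(\log n)$ values of $\lambda$.

*The case $p>p_0$.* Step 3 costs

$$
\|f_\lambda-f_\lambda^\sharp\|_p\lesssim Z^{-J-d/p}\lambda^{-s}.
$$

We show that $(P_n-I)f_\lambda^\sharp$ obeys the same bound, up to a small power of $n$.

First let $|x|\le n^{-\varepsilon}/(Z\lambda)$, $t=\xi\cdot x$ and $\rho\le2\lambda$. By (4), the function $z\mapsto S_{z\rho}(t)-e^{iz\rho t}$ is holomorphic and bounded on $|z|\le n^\varepsilon Z$, and vanishes to order $J$ at zero. The combination in (6) cancels its Taylor terms of orders $J,\dots,J+M-1$. Therefore

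$$
|(P_n-I)f_\lambda^\sharp(x)|\lesssim n^{-\varepsilon M}\|\hat f_\lambda\|_1\lesssim n^{d-\varepsilon M},
$$

which suffices when $M$ is large.

Next let $|x|>n^{-\varepsilon}/(Z\lambda)$. Apply (16) with $z\in\{1,Z,\dots,MZ\}$. The corresponding coefficient in (6) is $O(z^{-J})$. Since $\nu_k|zx|\ge\lambda^{\theta-1}$, estimate (9) applies with $\alpha=\min\{1,\lambda^{1-\theta}\}$. By (2), the $k$-th term has norm at most a constant times

$$
|kn|^\epsilon(|k|n/\lambda)^{-J-d/p}\lambda^{d\beta}\alpha^\delta\lambda^{-s}\le|kn|^\epsilon|k|^{-J-d/p}Z^{-J-d/p}\lambda^{-s}.
$$

This is summable unless $J=1$ and $p=\infty$. In that case use it for $|k|\le n^C$. By (15), the remaining terms sum to $O(\lambda^{d+1}n^{-C/2})$, which suffices for large $C$.

Finally, the geometric sum $\sum_{\lambda\le\Lambda}Z^{-J-d/p}\lambda^{-s}$ is $\lessapprox n^{-(1-\varepsilon)\gamma}$.

*Discretization.* For fixed $n$, the ridge profile in (5) is a Lipschitz function of $\xi$ with values in $\mathcal S_n^1$, uniformly in $f$. For $J\ge2$, the Riemann sums therefore converge uniformly in $x$ and $f$. For $J=1$, the integrand may also jump across $O(n)$ subspheres $\{\xi:\xi\cdot x=t_k\}$. The cells meeting these subspheres have total measure tending to zero, uniformly in $x\ne0$. So the same conclusion holds.

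Since $\varepsilon$ is arbitrary and $\mathcal H_n^1\subset\mathcal H_n^\kappa$, we obtain $E_n\le E_n^{\rm lin}\le n^{-\gamma+o(1)}$. ∎

### C. An aliasing identity

Fix a small $\varepsilon_0>0$, put $R=n^{\varepsilon_0}$, and dilate space by $2R$. The domain becomes $B_R$, and the knots fall in $(2\pi/\omega)\mathbb Z$ with $\omega=2\pi n/R$. Let $\mathcal V$ be the dilated copy of $\mathcal H_n^\kappa$.

Let $1\le\lambda\le\omega/(2\pi)$ and $\nu=\omega/\lambda$. Call $u$ *admissible* if $\hat u$ is supported in $\lambda\le|\eta|\le2\lambda$ and its derivatives of every order are bounded uniformly in $n$. Define $u_k$ by

$$
\hat u_k((\rho+k\omega)\xi)=(1+k\omega/\rho)^J\hat u(\rho\xi)\qquad(\lambda\le\rho\le2\lambda),
$$

with $\hat u_k=0$ elsewhere. Put

$$
h=\sum_{k=0}^\kappa(-1)^k\binom\kappa ku_k .
$$

Then $u_0=u$, and the $u_k$ have disjoint Fourier supports. Integration by parts gives

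$$
|u_k(x)|\lesssim\omega^{J+d}(1+|x|)^{-M}. \tag{17}
$$

**Lemma 3.** *For admissible $u$, every $v\in\mathcal V$ and every $M$,*

$$
\Big|\int_{B_R}vh\Big|\le C_M\,\omega^{-M}\|v\|_{L^1(B_R)} .
$$

**Proof.** We use Helgason's range and support theorems [15, Ch. I, §2] in the following form. Let a smooth even function on $\mathbb S\times\mathbb R$ vanish for $|t|\ge R$. Suppose that for every $j\ge0$ its $j$-th moment in $t$ is the restriction to $\mathbb S$ of a homogeneous polynomial of degree $j$. Then it is the Radon transform of a smooth function supported in $B_R$.

Put

$$
\Phi(\xi,t)=\frac1{2\pi}\int_0^\infty\frac{\hat u(\rho\xi)}{(i\rho)^J}e^{i\rho t}d\rho,\qquad
\Psi=\partial_t^J\big[(1-e^{i\omega t})^\kappa\Phi\big].
$$

By the Fourier slice theorem, $h$ has Radon transform $\Psi(\xi,t)+\Psi(-\xi,-t)$. We modify $\Psi$ negligibly to obtain exact support in $B_R$.

Let $\Pi$ be the projection onto spherical harmonics of degree at most $L=\lceil\lambda R^{1/2}\rceil$. Let $\chi_0\in C_c^\infty(-1/2,1/2)$ equal one near zero. Put

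$$
\ell=\frac{2\pi}\omega\Big\lfloor\frac\omega{2\pi\lambda}\Big\rfloor\in\Big[\frac1{2\lambda},\frac1\lambda\Big],\qquad q=\lceil\log^2\omega\rceil .
$$

Let $\mathcal M$ be the Fourier multiplier in $t$ with symbol $(1-\cos^{2q}(\ell\rho))^L$. It has three properties.

1. It is a combination of translations by elements of $(2\pi/\omega)\mathbb Z$ of size at most $2qL\ell$, which is below $R/4$ for large $n$.
2. Its symbol vanishes to order $2L$ at zero.
3. Its symbol takes values in $[0,1]$, and differs from one by at most $L\cos^{2q}(1/2)$ on $[\lambda,2\lambda]+\omega\mathbb Z$. This difference is negligible.

Define

$$
\Psi^\sharp=\mathcal M\,\partial_t^J\big[(1-e^{i\omega t})^\kappa\chi_0(t/R)\,\Pi\Phi\big].
$$

Admissibility gives $|\partial_t^i\Delta_\xi^j\Phi|\lesssim\lambda^{1+i+2j}(1+|t|)^{-M}$. Together with property 3, this shows that $\Psi-\Psi^\sharp$ is negligible in $L^2(\mathbb S;H^d(\mathbb R))$.

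The even function $\Psi^\sharp(\xi,t)+\Psi^\sharp(-\xi,-t)$ vanishes for $|t|\ge R$. Its $j$-th moment is zero for $j<2L$. For larger $j$, the moment is a spherical polynomial of degree at most $L\le j$ and parity $(-1)^j$, so it extends to a homogeneous polynomial of degree $j$. The function is therefore the Radon transform of some $h^\sharp$ supported in $B_R$. By Fourier inversion, $\|h-h^\sharp\|_\infty$ is negligible.

It remains to show that $h^\sharp$ annihilates $\mathcal V$. Let $g$ be a spline of degree below $J$ on $\mathbb R$, with knots of multiplicity $\kappa$ in $(2\pi/\omega)\mathbb Z$. By property 1, the transpose of $\mathcal M$ maps $g$ to another such spline. The $J$-th derivative of that spline consists of derivatives of order below $\kappa$ of point masses at the knots. At these knots, $(1-e^{i\omega t})^\kappa$ vanishes to order $\kappa$. Hence $\int g(t)\Psi^\sharp(\xi,t)\,dt=0$ for every $\xi$. The same holds for $g(-t)$. Thus $\int g(\xi\cdot x)h^\sharp(x)\,dx=0$ for every $\xi$. ∎

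We now choose the test functions. Let $\lambda,r,\alpha$ be fixed powers of $\omega$ such that

$$
\lambda^{-1}\ll r\ll\alpha\ll1,\qquad\nu r\alpha\gg1, \tag{18}
$$

where each inequality holds by a positive power of $\omega$. The permitted exponents form a nonempty open convex set. Its closure is described by the non-strict inequalities. Our final estimates are continuous in the exponents, so we may evaluate them on this closure.

Fix a nonzero $a\ge0$ in $C_c^\infty(1,2)$, and $\chi\ge0$ in $C_c^\infty(B_2)$ with $\chi=1$ on $B_1$. Write $x=(x',x_d)$. For $3\le|y|\le4$, put

$$
\widehat{u^y}(\rho\xi)=a(\rho/\lambda)\,a(\xi\cdot y/r)\,\chi\big((\xi-e_d)/\alpha\big)\,e^{-i\rho\xi\cdot y}. \tag{19}
$$

The function $u^y$ is admissible. So is each $y$-derivative of order $j$, after division by $\lambda^j$. In polar coordinates,

$$
u_k^y(x)=(1+k\nu)^{J+d-1}\lambda^d\int_{\mathbb S}a\Big(\frac{\xi\cdot y}r\Big)\chi\Big(\frac{\xi-e_d}\alpha\Big)b_k(\lambda\xi\cdot(x-y))\,e^{ik\omega\xi\cdot x}d\xi, \tag{20}
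$$

where the $b_k$ lie in a bounded set of Schwartz functions.

**Lemma 4.** *Let $1\le k\le J$. Then $u_k^y$ is negligible outside the box $|x_d|\le X^3r$, $|x'|\le X^3r\alpha$. Moreover,*

$$
\|u_k^y\|_\infty\lessapprox\nu^{J+d/2}\lambda^{d/2}r^{1-d/2}. \tag{21}
$$

**Proof.** By (17), we may assume $|x|\le X$. At negligible cost, cut off the integral (20) smoothly to $|\xi\cdot(x-y)|\le X/\lambda$. On the remaining support, $|\xi\cdot x|\le3r$.

If $x$ is outside the box, then $|x-(\xi\cdot x)\xi|\ge X^3r\alpha/2$ on this support. The gradient of the phase is therefore $\gtrsim X^3\omega r\alpha\ge X^3\lambda$. Its higher derivatives are at most $C/\alpha$ times its gradient. Non-stationary phase with $\mu=X\lambda$ proves the first assertion.

For (21), we may now assume $|x|\le1$. Put $e=(y-x)/|y-x|$ and write $\xi=ze+\sqrt{1-z^2}\,\vartheta$, with $\vartheta$ in the unit sphere of $e^\perp$. The cutoff gives $|z|\le X/\lambda$. The points $x$ and $y$ have the same projection $y^\perp$ onto $e^\perp$. Since $\xi\cdot y\ge r$, the integrand vanishes unless $|y^\perp|\ge r/2$.

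Express $a$ and $\chi$ by Fourier inversion. Up to a negligible error, their dual variables have size at most $X$. The integral in $\vartheta$ then becomes a superposition, with bounded total weight, of Fourier transforms of surface measure on $\mathbb S^{d-2}$. These are evaluated at points

$$
\sqrt{1-z^2}\,\big[(k\omega+O(X/r))\,y^\perp+O(X/\alpha)\big],
$$

whose modulus is $\gtrsim\omega r$ by (18). The integral in (20) is thus $\lessapprox\lambda^{-1}(\omega r)^{-(d-2)/2}$, which gives (21). ∎

### D. Lower bounds in Theorems 1 and 2

We first dispose of the saturation term, in the original coordinates. No knot satisfies $0<|t_k|<1/(2n)$. On $B_{1/(2n)}$, every $v\in\mathcal H_n^J$ is therefore a polynomial of degree below $J$ along each ray from the origin. Scaling along the rays gives $\|x_1^J-v\|_{L^1(B_{1/(2n)})}\gtrsim n^{-J-d}$. By Hölder's inequality,

$$
E_n^{\rm lin}\ge E_n\gtrsim n^{-J-d/p}. \tag{22}
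$$

For the remaining bounds we work on $B_R$. Fixed powers of $R$ do not affect the exponents, because $\varepsilon_0$ is arbitrary. We shall use

$$
\|f\|_{B^s_{p,1}}\lesssim\mu^s\|f\|_p+\mu^{s-M}\|f\|_{W^M_p(\mathbb R^d)}\qquad(\mu\ge1,\ M>s). \tag{23}
$$

**Proof of the lower bounds in Theorem 2.** After dilation,

$$
\operatorname{dist}_{L^p(B_R)}(f,\mathcal V)\le\Gamma\|f\|_{B^s_{p,1}},\qquad\Gamma=CR^sE_n .
$$

Let $u$ be admissible, with $\|u\|_2\ge\omega^{-C}$. By (17) and the disjoint Fourier supports, $\int_{B_R}\bar uh=\|u\|_2^2$ up to a negligible error. In computing the distance from $\bar u$ to $\mathcal V$, we may assume $\|v\|_{L^p(B_R)}\le2\|u\|_p$. Lemma 3 and Hölder's inequality then give

$$
\Gamma\gtrsim\lambda^{-s}\frac{\|u\|_2^2}{\|u\|_p\|h\|_{p'}}. \tag{24}
$$

*The case $p\le2$.* Take $u=u^y$ with $y=3e_1$. From (19),

$$
\|u\|_2^2\gtrsim r^d\lambda^d,\qquad|u(x)|\lesssim\lambda^d(1+\lambda r|x-y|)^{-M}.
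$$

Hence $\|u\|_q\lesssim r^{-d}\lambda^{d-d/q}$ for all $q$. For $k\ge1$, Plancherel's theorem gives $\|u_k\|_2\lesssim\nu^{s_*}\lambda^{d/2}$. Interpolating with (21) yields $\|u_k\|_{p'}\lessapprox r^{-d}\nu^{s_*+\beta}\lambda^{d/2}$. So (24) becomes

$$
\Gamma\gtrapprox r^{3d}\lambda^{-s}\big(1+\nu^{s_*+\beta}\lambda^{-d\beta}\big)^{-1}.
$$

Evaluate this at $r=\alpha=1$ and $\nu=\lambda^\theta$, so that $\lambda=\omega^{1/(1+\theta)}$. We obtain $E_n\ge n^{-s/(1+\theta)-o(1)}$.

*The case $p>2$, $\kappa=1$.* We choose $u$ so that its single alias is a Knapp wave packet. Put $\nu=\lambda^{\theta'}$ and $\alpha=\nu^{-1/2}$. Since $0<\theta'<2$, we have $\alpha\to0$ and $\lambda\alpha\to\infty$. In the coordinates $\eta=(\lambda\alpha w',\lambda w_d)$, set

$$
\hat u(\eta)=a_1(w)\exp\big(-i\alpha(|\eta|+\omega)\eta_d/|\eta|\big),
$$

where $a_1$ is a fixed bump in a small neighborhood of $(1,0,\dots,0,3/2)$. Because $\omega\alpha^2=\lambda$, the phase equals $\alpha\omega+\lambda\alpha\varphi(w)$, with

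$$
\varphi(w)=w_d-\frac{|w'|^2}{2w_d^2}+O(\alpha^2)\quad\text{in }C^\infty .
$$

In particular, $u$ is admissible.

The Hessian determinant of the leading part of $\varphi$ has modulus $|w'|^2w_d^{-2d-2}\ne0$. Put $V=\lambda^d\alpha^{d-1}$. Stationary phase gives

$$
|u(x)|\lesssim V(\lambda\alpha)^{-d/2}(1+|x'|+|x_d|/\alpha)^{-M}.
$$

Thus $\|u\|_q\lesssim V^{1/2}\alpha^{1/q-1/2}$ for all $q$, while $\|u\|_2^2\asymp V$.

For the alias, write $\zeta=(\rho+\omega)\xi=(\omega\alpha z',\omega+\lambda z_d)$. Then

$$
\rho/\lambda=z_d+|z'|^2/2+O(\alpha^2),\qquad\xi'/\alpha=z'+O(\alpha^2)\quad\text{in }C^\infty .
$$

So $\hat u_1(\zeta)$ equals $\nu^Je^{-i\alpha\zeta_d}$ times a uniformly smooth bump in $z$. Consequently

$$
\|u_1\|_{p'}\lesssim\nu^J(\nu^{d-1}V)^{1/p}=V^{1/2}\alpha^\beta\cdot\nu^{s_*-(d-2)\beta/2}\lambda^{-d\beta}=V^{1/2}\alpha^\beta .
$$

Now (24) gives $\Gamma\gtrsim\lambda^{-s}$. This proves part (b). Since $\theta'=\theta$ for $p\le p_0$, it also completes part (a), together with (22). ∎

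**Proof of the lower bound in Theorem 1.** By Theorem 2 and (22), it remains to show $E_n^{\rm lin}\ge n^{-s/(1+\theta)-o(1)}$ for $p>2$ and $\kappa=J$.

There are now $J$ aliases, and one test function need not concentrate all of them. We therefore use trace duality. We test the scheme against one kernel and decompose that kernel differently for each alias.

Let $\mathcal A$ be a linear scheme into $\mathcal V$, and put $\mathcal E=I-\mathcal A$. Suppose $\|\mathcal Ef\|_{L^p(B_R)}\le\Gamma\|f\|_{B^s_{p,1}}$, where we may assume $\Gamma\le1$. Fix a nonzero radial $\psi\ge0$ in $C_c^\infty(\{3<|y|<4\})$. Define

$$
H_k(x,y)=\psi(y)u_k^y(x),\qquad H=\sum_{k=0}^J(-1)^k\binom JkH_k,
$$

$$
\langle\mathcal E,H\rangle=\int_{B_R}\big(\mathcal E[H(x,\cdot)]\big)(x)\,dx .
$$

The pairing is well defined because $\mathcal A$ has finite rank. For a product kernel,

$$
|\langle\mathcal E,g\otimes f\rangle|\le\Gamma\|g\|_{L^{p'}(B_R)}\|f\|_{B^s_{p,1}}. \tag{25}
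$$

*The value of the pairing.* Put $\mathcal N=\lambda^dr\alpha^{d-1}$. By (19), $\langle I,H_0\rangle=\int\psi(y)u^y(y)\,dy\asymp\mathcal N$. By Lemma 4, $\langle I,H_k\rangle$ is negligible for $k\ge1$.

To treat $\mathcal A$, expand

$$
H(x,y)=\sum_{j\in\mathbb Z^d}H^{(j)}(x)\,\tilde\psi(y)e^{i\pi j\cdot y/5},
$$

where $\tilde\psi\in C_c^\infty((-5,5)^d)$ equals one on $B_4$. Apply Lemma 3 to $u^y$ and its $y$-derivatives. For $v\in\mathcal V$, this gives

$$
\Big|\int_{B_R}H^{(j)}v\Big|\lesssim\omega^{-M}(1+|j|)^{-M}\|v\|_{L^1(B_R)}.
$$

The function $v=\mathcal A[\tilde\psi e^{i\pi j\cdot y/5}]$ has $L^1$ norm $O(R^d(1+|j|)^s)$. Hence $\langle\mathcal A,H\rangle$ is negligible, and

$$
|\langle\mathcal E,H\rangle|\gtrsim\mathcal N. \tag{26}
$$

*The term $k=0$.* The function $b_0$ in (20) has compact Fourier support, so $b_0=\tilde b*b_0$ for a Schwartz function $\tilde b$. Thus

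$$
b_0(\lambda\xi\cdot(x-y))=\lambda\int_{\mathbb R}\tilde b(\lambda(\xi\cdot x-z))\,b_0(\lambda(z-\xi\cdot y))\,dz .
$$

This writes $H_0$ as an integral of product kernels over $(\xi,z)$. The factor depending on $x$ has $L^{p'}(B_R)$ norm $O(R^d\lambda^{-1/p'})$. By (23) with $\mu=\lambda$, the factor $\psi(y)a(\xi\cdot y/r)b_0(\lambda(z-\xi\cdot y))$ has Besov norm

$$
\lesssim\lambda^{s-1/p}\big(1+\lambda\operatorname{dist}(z,[r,2r])\big)^{-2}.
$$

Integrating (25) gives

$$
|\langle\mathcal E,H_0\rangle|\lesssim R^d\,\Gamma\lambda^s\mathcal N. \tag{27}
$$

*The terms $k\ge1$.* Since $\lambda\le\omega\alpha^2$, all the functions $u_k^y$ have Fourier support in the single box

$$
|\zeta'|\lesssim\omega\alpha,\qquad|\zeta_d-k\omega|\lesssim\omega\alpha^2 .
$$

Hence $H_k(x,y)=\int\phi_k(x-z)H_k(z,y)\,dz$ for a reproducing kernel $\phi_k$ with $\|\phi_k\|_{p'}\lesssim(\omega^d\alpha^{d+1})^{1/p}$.

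By (17) and Lemma 4, only a set of $z$ of measure $\lessapprox r^d\alpha^{d-1}$ contributes. The function $H_k(z,\cdot)$ is supported in $\{y\in B_4:|y_d|\lesssim\alpha\}$. Its derivatives of order $j$ are $O(\omega^{J+d}\lambda^j(1+|z|)^{-M})$. So (21) and (23), with $\mu=X\lambda$, give

$$
\int\|H_k(z,\cdot)\|_{B^s_{p,1}}dz\lessapprox r^d\alpha^{d-1}\cdot\lambda^s\alpha^{1/p}\cdot\nu^{J+d/2}\lambda^{d/2}r^{1-d/2}.
$$

By (25),

$$
|\langle\mathcal E,H_k\rangle|\lessapprox\Gamma\lambda^s\mathcal N\,\Theta,\qquad
\Theta:=\nu^J(\nu r/\lambda)^{d/2}(\omega^d\alpha^{d+2})^{1/p}. \tag{28}
$$

*Choice of parameters.* Estimates (26)–(28) give $\Gamma\gtrapprox R^{-d}\lambda^{-s}/(1+\Theta)$. Evaluate this at

$$
\nu=\lambda^\theta,\qquad r=\frac1{\nu\alpha},\qquad
\alpha=\begin{cases}\nu^{-1/2},&p\le p_0,\\ \min\{1,\lambda/\nu\},&p>p_0.\end{cases}
$$

Since $0<\theta<2$, these values lie in the closure of (18). By (1) and (2), they give

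$$
\Theta=\nu^{J+d/p}\lambda^{-d\beta}\alpha^{-\delta}=1 .
$$

As $\lambda=\omega^{1/(1+\theta)}$, the proof of Theorem 1 is complete. ∎

Membership in the leveraged space was used only in Lemma 3 and in the $L^1$ estimate before (22). The quantities $\|h\|_\infty$ and $\sum_j(1+|j|)^s\|H^{(j)}\|_\infty$ are bounded by fixed powers of $n$. An $L^1$ perturbation of size $n^{-C}$, with $C$ large, therefore changes none of the conclusions. This proves Remark 1.

### E. Proof of Theorem 3

(a) Write $f_D^*=\mathcal Af+Y$, where $\mathcal A$ is a linear scheme and $Y$ is a symmetric random function. By Theorem 1, some $f$ in the unit ball has $\|g\|_\infty\ge n^{-\gamma-o(1)}$, where $g=\mathcal Af-f$. Since $\|g+Y\|_\infty+\|g-Y\|_\infty\ge2\|g\|_\infty$, symmetry gives $\|g+Y\|_\infty\ge\|g\|_\infty$ with probability at least $1/2$. Finally, $|f|\le1$ implies $|\pi_{M_0}f_D^*-f|\ge\min\{1,|f_D^*-f|\}$.

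(b) Here $\theta=d/(2J)$. A set of covering radius $O(1/n)$ carries a nonnegative cubature rule that is exact up to degree $cn$ [19]. Use this rule in (5), and omit Step 3.

For $\rho\le2\Lambda$ and $|z|\le4$, Taylor expansion shows that the rule integrates $e^{i\rho\xi\cdot z}$ with negligible error. It therefore reproduces, up to negligible errors, both Fourier inversion on $\mathbb B$ and the Plancherel identity for $f_\lambda$. Estimating by the absolute Fourier integral as in [18], we obtain from (4) and Cauchy–Schwarz an error $\lesssim(\lambda/n)^J\lambda^{d/2-s}$ for each $f_\lambda$. The sum over $\lambda\le\Lambda$ is $\lessapprox n^{-\gamma}$, and the discarded terms cost $O(\Lambda^{-s})$.

(c) Run Algorithm 1 without Step 3 and with $\theta$ replaced by $d/(2J+d)$. On $|x|\ge c$, use (9) in (16) with $\alpha\asymp\max\{1/\lambda,\lambda/n\}$, and sum over $k$ as in Section V-B. The error for $f_\lambda$ is

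$$
\lessapprox\lambda^{-s}(\lambda/n)^J(1+\lambda^2/n)^{d/2}.
$$

On $1\le\lambda\le\Lambda_1:=n^{(2J+d)/(2J+2d)}$, this is $\lesssim n^{-J}+\Lambda_1^{-s}$. The assertion follows by letting $\varepsilon\downarrow0$. ∎

## References

[1] D. Wang, S.-B. Lin, D. Meng and F. Cao, "Component-based sketching for deep ReLU nets," arXiv:2409.14174, 2024.

[2] D. Wang, J. Zeng and S.-B. Lin, "Random sketching for neural networks with ReLU," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, no. 2, pp. 748–762.

[3] R. A. DeVore, K. I. Oskolkov and P. P. Petrushev, "Approximation by feed-forward neural networks," *Ann. Numer. Math.*, vol. 4, pp. 261–287, 1997.

[4] P. P. Petrushev, "Approximation by ridge functions and neural networks," *SIAM J. Math. Anal.*, vol. 30, pp. 155–189, 1998.

[5] X. Liu, T. Mao and J. Xu, "Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks," arXiv:2505.00351, 2025.

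[6] T. Mao and J. Xu, "Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere," arXiv:2510.04060, 2025.

[7] Y. Liu, T. Mao and J. Xu, "Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains," arXiv:2611.13952, 2026.

[8] T. Mao, J. W. Siegel and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996, 2024.

[9] J. He and Z. Tian, "Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks," arXiv:2606.24795, 2026.

[10] P. Stefanov, "Semiclassical sampling and discretization of certain linear inverse problems," arXiv:1811.01240, 2018.

[11] T. Tao, "A sharp bilinear restriction estimate for paraboloids," *Geom. Funct. Anal.*, vol. 13, pp. 1359–1384, 2003.

[12] T. Tao, A. Vargas and L. Vega, "A bilinear approach to the restriction and Kakeya conjectures," *J. Amer. Math. Soc.*, vol. 11, pp. 967–1000, 1998.

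[13] J. Bourgain and L. Guth, "Bounds on oscillatory integral operators based on multilinear estimates," *Geom. Funct. Anal.*, vol. 21, pp. 1239–1295, 2011.

[14] I. J. Schoenberg, *Cardinal Spline Interpolation*. SIAM, 1973.

[15] S. Helgason, *The Radon Transform*, 2nd ed. Birkhäuser, 1999.

[16] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[17] H. Triebel, *Theory of Function Spaces II*. Birkhäuser, 1992.

[18] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, pp. 930–945, 1993.

[19] H. N. Mhaskar, F. J. Narcowich and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Math. Comp.*, vol. 70, pp. 1113–1130, 2001.

[20] S. B. Damelin and V. Maymeskul, "On point energies, separation radius and mesh norm for $s$-extremal configurations on compact sets in $\mathbb R^n$," *J. Complexity*, vol. 21, pp. 845–863, 2005.

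[21] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, pp. 1040–1053, 1982.
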